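# Sharp Bounds on the Surrogate Gain without the Markov Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aalen–Johansen (AJ) estimator uses recurrence to recover part of the precision that the Kaplan–Meier (KM) estimator loses to censoring. It remains consistent for non-Markov disease processes, but its variance formula and its advantage over KM are derived under the Markov property. We determine how much of each remains when that property fails. In the illness–death model, we find the exact best and worst actual gain for every value of the gain reported by the Markov formula. AJ can be less efficient than KM, and the largest possible variance ratio is 2.1189. A reported gain rules out a loss exactly when it is at least 36/49 of the variance due to censoring. The true variance never exceeds four times the Markov variance, even if recovery is allowed, and four is best possible. For progressive models with $k$ alive states, the corresponding constant has order $k^{3/2}$. None of the bounds depends on the size of the hazards or on the censoring distribution.

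## 1 Introduction

Oncology trials record recurrence as well as death. When follow-up ends early, a patient's recurrence status helps to predict the survival time that was not observed. Mukhin, Oprea, Anderer, Yu and Bradic (2026) give an exact formula for the value of this information. They show that AJ collects all of it in a Markov illness–death model, and they convert the gain into a saving in enrollment.

The Markov property requires mortality after recurrence to be unrelated to the time of recurrence, which is often doubtful. Since AJ is consistent without it, one might expect a violation to cost at most the gain. Remark 3.1 of Mukhin et al. asserts that AJ stays more efficient than KM for non-Markov data. Example 2.1 below shows that it need not.

This raises a quantitative question. *If the transition rates promise a given gain, what gain can AJ actually deliver?* It is not obvious that anything can be guaranteed. AJ propagates every censored patient through all later transition rates, and each rate may describe patients quite unlike that one.

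We obtain three results. First, we answer the question exactly for the illness–death model. The answer includes a sharp lower bound of 0.472 on the efficiency of AJ relative to KM. Second, we show that the Markov standard error can be too small by a factor of two, and by no more, in any model with two alive states. Third, we find the rate at which this protection weakens as disease stages are added. We also identify the most and least favorable joint laws for given rates, and a clinical condition under which the promised gain is delivered.

### 1.1 Related literature

The estimator is due to Aalen and Johansen (1978). Its validity for non-Markov occupation probabilities was established by Datta and Satten (2001), Glidden (2002) and Overgaard (2019). Glidden also gives a robust variance. Maltzahn et al. (2021) find only small errors in the Greenwood-type variance in non-Markov simulations, and caution that this should not be expected in general.

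The closest work is Mao (2026). He writes AJ as an augmented inverse-weighted estimator with a Markov working prediction, and derives the influence function that we start from. He also decomposes its excess variance over the full-history efficiency bound and proposes a further augmentation. That a misspecified augmentation can increase variance is well known (Rubin and van der Laan, 2008). What we add is that the misspecification in AJ is limited by the transition diagram alone. To our knowledge, no universal comparison of its variance with the KM or Markov variance has been given.

The form of our efficiency bound follows Hodges and Lehmann (1956). The proof of the factor four uses a special function in the manner of Burkholder (1984). The extremal role of queue disciplines in Section 3.3 goes back to Kingman (1962), and the example in Section 4 adapts the tanks-in-series model of chemical engineering.

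## 2 Problem setup

Fix a treatment arm and a horizon $\tau$. Let $X_t$ be a càdlàg process with alive states $0,\dots,k-1$ and an absorbing state $\dagger$, entered at the death time $T$. The *illness–death model* has $k=2$, $X_0=0$, and transitions $0\to1$, $0\to\dagger$, $1\to\dagger$. Write $p_j(t)=P(X_t=j)$, and let $N_{jl}$ count the $j\to l$ transitions.

**Assumption 2.1.** There are integrable rates $\lambda_{jl}$ on $[0,\tau]$ such that $EN_{jl}(t)=\int_0^t n_{jl}(s)\,ds$, where $n_{jl}=p_j\lambda_{jl}$.

**Assumption 2.2.** The censoring time $C$ is independent of $X$. Its survival function $G$ is continuous on $[0,\tau]$, with $G(0)=1$ and $G(\tau)>0$.

Both assumptions hold throughout. The rates are averages over the past, so Assumption 2.1 does not impose the Markov property.

The target is
$$\mu=E\xi,\qquad \xi=\int_{[0,\tau]}I(T>s)\,w(ds),$$
for a finite signed measure $w$. A point mass at $\tau$ gives the survival probability, and Lebesgue measure gives the restricted mean survival time (RMST). The two estimators integrate their survival curves against $w$.

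### 2.1 Three variances

Let $\tilde P$, with expectation $\tilde E$, be the Markov law with the same initial distribution and the same rates. We call it the *Markov twin* of $P$. The occupation probabilities of both laws solve the same forward equation. The laws therefore share $p_j$, $n_{jl}$ and the distribution of $T$.

Put $u_j(t)=\tilde E(\xi\mid X_t=j)$, and let $u_\dagger(t)$ be the value of $\xi$ when $T=t$. The backward equation is
$$u_j'=-\sum_{l\ne j}\lambda_{jl}(u_l-u_j).\tag{2.1}$$
The Markov prediction of $\xi$ is $Z_t=u_{X_t}(t)$ for $t<T$, and $Z_t=\xi$ for $t\ge T$.

With $U_t=I(C>t)/G(t)$, the influence function of AJ is
$$\phi_{\rm AJ}=\xi-\mu+\int_0^\tau(\xi-Z_t)\,dU_t .\tag{2.2}$$
Mao (2026, Proposition 2) proves this for an occupation probability under independent continuous censoring and finite cumulative rates. Formula (2.2) is its integral against $w$. For KM, the prediction for a surviving patient is replaced by $E(\xi\mid T>t)$. All our results concern the variances of these influence functions.

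Given $X$, the process $U$ is a martingale with $EU_t^2=1/G(t)$. Hence
$$\sigma_\bullet^2=\operatorname{Var}\xi+\mathcal L_\bullet,\qquad \mathcal L_\bullet=\int_0^\tau L_\bullet(t)\,d\{1/G(t)\},\tag{2.3}$$
where
$$L_{\rm KM}(t)=P(T>t)\operatorname{Var}(\xi\mid T>t),\quad L_{\rm AJ}(t)=E(\xi-Z_t)^2,\quad L_{\rm M}(t)=\tilde E(\xi-Z_t)^2 .$$
Here $\sigma^2_{\rm M}$ is the variance of AJ under the twin. It is the population value of the usual Aalen and Greenwood-type formulas.

When $\mathcal L_{\rm KM}>0$, define the *promised* and *actual* shares of the censoring loss that AJ recovers:
$$\gamma=\frac{\sigma^2_{\rm KM}-\sigma^2_{\rm M}}{\mathcal L_{\rm KM}},\qquad \Gamma=\frac{\sigma^2_{\rm KM}-\sigma^2_{\rm AJ}}{\mathcal L_{\rm KM}} .$$
In the illness–death model, the numerator of $\gamma$ is the current-state gain formula of Mukhin et al. We always have $0\le\gamma\le1$, and $\Gamma=\gamma$ for Markov data.

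**Example 2.1.** Take $\tau=6$, $\xi=I(T>6)$, and three equally likely types of patient:

- The first recurs in $(0,1)$ and survives.
- The second recurs in $(2,3)$ and dies in $(3,4)$.
- The third recurs in $(4,5)$ and dies in $(5,6)$.

Event times are uniform on these intervals, and censoring occurs only in $(1,2)$. Each wave of deaths removes half of state 1. On $(1,2)$ we therefore have $u_1=1/4$ and $u_0=3/8$, and
$$L_{\rm M}=\tfrac7{32}<L_{\rm KM}=\tfrac29<L_{\rm AJ}=\tfrac9{32}.$$
The formula reports a gain, yet AJ has the larger variance. Adding an arbitrarily small group of event-free patients makes $\lambda_{01}$ integrable and preserves both inequalities.

## 3 Sharp bounds for the illness–death model

### 3.1 The efficiency frontier

For $y>0$, define
$$m_1(y)=\frac{1-(1+y)e^{-y}}{y},\qquad m_2(y)=\frac{y-1+(1+y)e^{-2y}}{2y}.$$
Set $F(\theta,y)=1+2\theta m_1(y)+\theta^2m_2(y)$ and $\Lambda(\theta)=\sup_{y>0}F(\theta,y)$. The frontier is the continuous convex function
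$$\Psi(\gamma)=\max_{0\le\theta\le4}\Big\{(2\theta-1)\gamma-2\sqrt{\Lambda(\theta)\gamma}\Big\}.$$
Let $r_0=\max_y m_1(y)\approx0.2984$.

**Theorem 3.1.** *For every illness–death law, censoring distribution and target with $\mathcal L_{\rm KM}>0$,*
$$\Psi(\gamma)\le\Gamma\le2\sqrt\gamma-\gamma .\tag{3.1}$$
*For each $\gamma\in(0,1)$, both endpoints give limits of attainable pairs $(\gamma,\Gamma)$. Moreover,*
$$\Psi(\gamma)=-2\sqrt\gamma-\gamma\quad(\gamma\le r_0^2),\qquad \Psi(\gamma)=7\gamma-6\sqrt\gamma\quad(\gamma\ge4/9).$$
*The lower endpoint is approached with the RMST as target when $\gamma\le4/9$, and with the survival probability when $\gamma\le r_0^2$.*

Some values are as follows.

| Promised share $\gamma$ | 0.05 | 0.296 | 4/9 | 36/49 | 0.90 |
|---|---|---|---|---|---|
| Worst actual share | −0.497 | −1.119 | −0.889 | 0 | 0.608 |
| Best actual share | 0.397 | 0.792 | 0.889 | 0.980 | 0.997 |

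Small promised gains are fragile, because the possible error has order $\sqrt\gamma$. A promise to remove 5% of the censoring loss is compatible with an increase of almost 50%.

**Corollary 3.1.** *In the illness–death model, $\sigma^2_{\rm AJ}\le K_*\sigma^2_{\rm KM}$, where*
$$K_*=1+\max_{y>0}\Big\{m_1+\tfrac12m_2+\sqrt{m_2\big(1+m_1+\tfrac14m_2\big)}\Big\}\approx2.1189 .\tag{3.2}$$
*This constant is best possible for the RMST. For $\gamma>0$, we have $\Psi(\gamma)\ge0$ if and only if $\gamma\ge36/49$.*

The maximum in (3.2) occurs near $y=3.9$. In the extremal populations, patients who have recurred by the censoring time live longest, while those who recur later die quickly. AJ charges the later deaths to the earlier group.

### 3.2 Markov standard errors

The next bound also covers models with recovery.

**Theorem 3.2.** *Let $k=2$, with any initial distribution and with $1\to0$ transitions allowed. Then*
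$$\mathcal L_{\rm AJ}\le4\mathcal L_{\rm M},\qquad\text{and hence}\qquad\sigma^2_{\rm AJ}\le4\sigma^2_{\rm M}.$$
*Over all targets, the constant 4 is best possible, even without recovery. For the RMST alone, the best constant exceeds 3.95.*

Doubling the Markov standard error thus gives an asymptotically valid interval, however the process depends on its past. An uncorrected 95% interval has asymptotic coverage of at least 67%.

**Remark 3.1.** These inequalities are proved at each censoring time and then averaged, so one may also average over treatment arms and baseline covariates. They therefore hold for treatment contrasts, and for the covariate-adjusted influence functions built from the true conditional rates and censoring law. The comparisons with $\sigma^2_{\rm M}$ also hold, with the same proofs, for occupation probabilities $\xi=I(X_\tau=j)$.

### 3.3 When is the gain real?

Now fix the three illness–death rates. This fixes the overall and progression-free survival curves, and also the allocation between transitions that Mukhin et al. vary in their application. It leaves open *which* patients in state 1 die.

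For $t<s$, let $\pi(t,s)=P(X_t=1,T>s)$, and put
$$\tilde\pi(t,s)=p_1(t)e^{-\int_t^s\lambda_{1\dagger}},\qquad \pi_-(t,s)=\Big(p_1(t)-\int_t^sn_{1\dagger}\Big)_+,\qquad \pi_+(t,s)=\min_{[t,s]}p_1 .$$

**Proposition 3.1.** *In the illness–death model,*
$$\sigma^2_{\rm AJ}-\sigma^2_{\rm M}=2\int_0^\tau(u_0-u_1)(t)\int_{(t,\tau]}(\pi-\tilde\pi)(t,s)\,w(ds)\,d\{1/G(t)\}.\tag{3.3}$$
*Suppose that $w\ge0$ and $u_1\le u_0$.*

*(a) Among laws with the given rates, the infimum and supremum of $\sigma^2_{\rm AJ}$ are obtained by substituting $\pi_-$ and $\pi_+$ for $\pi$.*

*(b) Suppose that the death hazard at time $s$ after recurrence at time $r$ is nonincreasing in $r$. Then $\sigma^2_{\rm AJ}\le\sigma^2_{\rm M}\le\sigma^2_{\rm KM}$. If it is nondecreasing in $r$, then $\sigma^2_{\rm AJ}\ge\sigma^2_{\rm M}$.*

The extremes in (a) are first-in-first-out and last-in-first-out mortality in state 1. By (b), the promised gain is delivered in full when recurrence is harmful and early recurrence is at least as harmful as late recurrence.

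Even constant rates can conceal a loss. Take constant rates with $\lambda_{01}>0$ and $\lambda_{1\dagger}>\lambda_{0\dagger}$. Then $p_1$ is unimodal and $p_1/p_0$ is strictly increasing. For $t$ beyond the mode,
$$\frac{\pi_+(t,s)}{p_1(t)}=\frac{p_1(s)}{p_1(t)}>P(T>s\mid T>t).$$
Near the supremum in (a), patients in state 1 therefore outlive the others, while the twin predicts the reverse. If censoring occurs only after the mode, (B.1) below shows that AJ is strictly worse than KM for both the survival probability and the RMST.

## 4 Models with several disease stages

Call a model *progressive* if every transition leads to a higher-numbered state or to death. Let $K_k$ be the supremum of $\sigma^2_{\rm AJ}/\sigma^2_{\rm M}$ over progressive models with $k$ alive states.

**Theorem 4.1.**

*(a) For every $k$,*
$$\tfrac1{80}k^{3/2}\le K_k\le18k^{3/2}.$$
*The lower bound holds for the RMST in the chain $0\to1\to\cdots\to k-1\to\dagger$.*

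*(b) In every multistate model, progressive or not, $\sigma^2_{\rm AJ}\le4\sigma^2_{\rm KM}$. For the survival probability in the chain with $k\ge2$, the supremum of $\sigma^2_{\rm AJ}/\sigma^2_{\rm KM}$ is at least $4\{1-(2k-2)^{-1/2}\}^2$.*

Finer staging can at most double the standard deviation relative to KM. The reported standard error is less stable, and can be too small by a factor of order $k^{3/4}$.

## 5 Discussion

Without the Markov property, AJ can be less efficient than KM, but the loss is bounded and is known exactly in the illness–death model. Our extremal laws are artificial, and the ratios of total variances approach their bounds only under heavy censoring. The frontier (3.1) is sharp at every level of censoring.

With patient-level data, a robust variance estimator is preferable to a worst-case correction. The bounds matter most at the design stage, when only transition rates are specified. Reducing enrollment on the strength of a small promised gain requires a further assumption, such as that of Proposition 3.1(b). We have not determined the sharp constants for a single survival probability, or whether $K_k/k^{3/2}$ converges.

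# Technical appendices

## A Finite schedules

The sharpness proofs for the three theorems use one device. A *schedule* consists of finitely many patient types with positive masses. Each type has an initial alive state and a path through finitely many steps, and each step uses only one transition $j\to l$. A value of $\xi$ is assigned to each death step and to survival.

The twin of a schedule is the Markov chain with the same one-step laws. The losses $L_{\rm KM},L_{\rm M},L_{\rm AJ}$ are computed before the first step, with total mass normalized to one. Their ratios are unchanged by affine transformations of $\xi$.

**Lemma A.1.** *Consider a schedule on the illness–death diagram or on the chain. Its loss ratios are limits of the corresponding ratios of the $\mathcal L$'s, and also of the $\sigma^2$'s, along laws on that diagram that start in state 0 and satisfy Assumptions 2.1–2.2. If the values are monotone in time, the target can be taken to be the RMST.*

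*Proof.* Add to each alive state a mass $\varepsilon$ of patients who stay there and survive. Use an initial period to move all patients from state 0 to their initial states, one transition at a time. Place all censoring in the following interval. Then give each step its own interval, in order, and let its movers jump at independent uniform times. All rates are bounded.

During a step only one rate $\lambda_{jl}$ is nonzero. The twin therefore remains in $j$ with probability $p_j(\text{end})/p_j(\text{start})$. As $\varepsilon\to0$, this tends to the corresponding probability for the schedule.

Atoms of $w$ between the steps produce the assigned values, up to an additive constant. If the values are monotone, rescale them into $[\tau/2,\tau]$ with survival value $\tau$, and place each death step within $\varepsilon$ of its value. Then $T\wedge\tau$ is within $\varepsilon$ of the assigned value.

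In either case $\mathcal L_\bullet\to\{1/G(\tau)-1\}L_\bullet$. For the ratios of the $\sigma^2$'s, also let $G(\tau)\to0$. ∎

## B Proofs for the illness–death model

### B.1 Reduction to two correlations

Let $k=2$ and fix $t$. If one alive state is empty at $t$, or if $\operatorname{Var}(\xi\mid T>t)=0$, the three losses coincide, and we set $\rho=\tilde\rho=0$. Otherwise, condition both laws on $T>t$, and rescale $p_j$ and $n_{jl}$ accordingly. By Assumption 2.1, $p_0$ and $p_1$ are bounded away from zero on $[t,\tau]$.

Let $\iota=I(X_t=1)$ and $p=E\iota$. For $s\ge t$, define
$$c_j(s)=\tilde P(\iota=1\mid X_s=j).$$
Let $B_s=c_{X_s}(s)$ while the patient is alive, and freeze $B_s$ at its left limit at death. Write $B=B_\tau$.

By the Markov property, $B$ is the $\tilde P$-conditional mean of $\iota$ given $T\wedge\tau$, vital status at $\tau$, and the last alive state. That triple determines $\xi$ and has the same distribution under both laws. Hence
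$$EB=p,\qquad E(B\xi)=\tilde E(\iota\xi).$$

In $L^2(P)$, let $x$ be the standardized version of $\xi$, and put
$$a=\frac{\iota-p}{\sqrt{p(1-p)}},\qquad b=\frac{B-p}{\sqrt{p(1-p)}},\qquad\rho=\langle a,x\rangle,\qquad\tilde\rho=\langle b,x\rangle .$$
Thus $\rho$ and $\tilde\rho$ are the correlations between $\iota$ and $\xi$ under $P$ and $\tilde P$. The twin's prediction of $x$ is $\tilde\rho a$, so
$$L_{\rm M}/L_{\rm KM}=1-\tilde\rho^2,\qquad L_{\rm AJ}/L_{\rm KM}=1-2\rho\tilde\rho+\tilde\rho^2 .\tag{B.1}$$
Consequently $\gamma$ and $\Gamma$ are the averages of $\tilde\rho^2$ and $2\rho\tilde\rho-\tilde\rho^2$ under the probability measure $L_{\rm KM}\,d(1/G)/\mathcal L_{\rm KM}$.

For any $\theta$,
$$2\rho\tilde\rho-\tilde\rho^2=(2\theta-1)\tilde\rho^2-2\tilde\rho\,\langle\theta b-a,x\rangle .\tag{B.2}$$
Two applications of Cauchy–Schwarz give
$$\|\theta b-a\|^2\le M\ \text{ for all }t\quad\Longrightarrow\quad\Gamma\ge(2\theta-1)\gamma-2\sqrt{M\gamma}.\tag{B.3}$$
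The left side of (B.3) does not involve the target.

We also need the dynamics of $B_s$. Let $\delta=c_1-c_0$. The forward equations for $p_j$ and $p_jc_j$ give
$$c_1'=-\delta\frac{n_{01}}{p_1},\qquad c_0'=\delta\frac{n_{10}}{p_0},\qquad\delta'=-\delta\Big(\frac{n_{01}}{p_1}+\frac{n_{10}}{p_0}\Big).\tag{B.4}$$
Since $\delta(t)=1$, we have $0<\delta\le1$. Put $V(s)=p-EB_s^2$, so that $V(t)=0$. Adding the contributions of jumps and drift,
$$V'=-(n_{01}-n_{10})(c_1^2-c_0^2)-2p_1c_1c_1'-2p_0c_0c_0'=\delta^2(n_{01}+n_{10}).\tag{B.5}$$

### B.2 The efficiency frontier

Define $h_\theta(y)=\tfrac12\theta^2(1+e^{-2y})-2\theta e^{-y}+1$ and $\kappa=\Lambda(\theta)-(\theta-1)^2$. Direct expansion gives $(1+y)h_\theta(y)=yF(\theta,y)+(\theta-1)^2$. Therefore
$$J(y):=h_\theta(y)-\Lambda(\theta)+\frac{\kappa}{1+y}=\frac{y\{F(\theta,y)-\Lambda(\theta)\}}{1+y}\le0,\tag{B.6}$$
and $J(0)=0$. Also $F(\theta,0+)=1$, and as $y\to\infty$,
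$$F(\theta,y)=1+\frac{\theta^2}2+\frac{\theta(4-\theta)}{2y}+O(e^{-y}).\tag{B.7}$$
Since $1+\theta^2/2-(\theta-1)^2=\theta(4-\theta)/2$, we have $\kappa\ge0$ on $[0,4]$ and $\kappa>0$ on $(0,4)$. Finally,
$$F(4,y)=9-\frac{8(1+y)(e^{-y}-e^{-2y})}{y}<9=\Lambda(4).\tag{B.8}$$

**Lemma B.1.** *Without recovery, $\|\theta b-a\|^2\le\Lambda(\theta)$ for $0\le\theta\le4$.*

*Proof.* Here $c_0=0$ and $c_1(s)=e^{-y(s)}$, where $y(s)=\int_t^sn_{01}/p_1$. Let $Y$ have the law of $y(T\wedge\tau)$ given $\iota=1$. Then $E(\iota B)=pEe^{-Y}$.

Patients with $\iota=1$ remain in state 1 until death, so $P(\iota=1,T>s)\le p_1(s)$. For any increasing $C^1$ function $g$ with $g(0)=0$, Fubini's theorem gives
$$pEg(Y)=\int_t^\tau g'(y(s))\,y'(s)\,P(\iota=1,T>s)\,ds\le\int_t^\tau g'(y(s))\,n_{01}(s)\,ds .$$

First take $g(y)=y$. This gives $pEY\le1-p$, so by Jensen's inequality
$$p\le\frac1{1+EY}\le E\frac1{1+Y}.$$
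Next take $g(y)=(1-e^{-2y})/2$. By (B.5), $pEg(Y)\le V(\tau)$, that is, $EB^2\le pE(1+e^{-2Y})/2$.

It follows that $E(\theta B-\iota)^2\le pEh_\theta(Y)$. Center, and use (B.6) with $\kappa\ge0$:
$$(1-p)\|\theta b-a\|^2\le Eh_\theta(Y)-(\theta-1)^2p\le\Lambda(\theta)-\kappa p-(\theta-1)^2p=(1-p)\Lambda(\theta).\qquad∎$$

*Proof of Theorem 3.1.* The lower bound follows from Lemma B.1 and (B.3). The upper bound follows from (B.1), $|\rho|\le1$ and Jensen's inequality. By Lemma A.1, it suffices to prove sharpness with schedules.

**Upper endpoint.** Give each alive state mass 1. A mass $z\in(0,1)$ recurs, then the original occupants of state 1 die, and everyone else survives. The survival indicator is $1-\iota$. Thus $\rho=-1$ and $\tilde\rho=-(1-z)/(1+z)$, which covers every $\gamma\in(0,1)$.

**Lower endpoint.** Fix $v\in(0,1]$ and $y>0$. Give state 1 mass 1 and state 0 mass $vy$, so that $p=1/(1+vy)$. First a mass $1-v$ dies from state 1, and its other occupants survive to $\tau$. State 0 then recurs in $N$ equal batches, each of which dies before the next recurs.

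The early deaths have $B=1$, batch $i$ has $B=(1+y/N)^{-i}$, and the survivors have $B=(1+y/N)^{-N}$. As $N\to\infty$,
$$E(\iota B)/p\to1-v+ve^{-y},\qquad EB^2/p\to1-v+v(1+e^{-2y})/2 .\tag{B.9}$$
For $v=1$, these limits give $\langle a,b\rangle=-m_1(y)$, $\|b\|^2=m_2(y)$ and $\|\theta b-a\|^2=F(\theta,y)$.

Both $\iota$ and $B$ are determined by the death step or by survival, so we may take $\xi=\theta B-\iota$. For $v=1$ this is monotone in time. If also $\theta=0$, it is minus the survival indicator.

With this choice $x=(\theta b-a)/\|\theta b-a\|$. Suppose that, in the limit, $\|\theta b-a\|^2=\Lambda(\theta)$ and $\tilde\rho\ge0$. Then (B.2) gives
$$\Gamma=(2\theta-1)\gamma-2\sqrt{\Lambda(\theta)\gamma}\le\Psi(\gamma),\qquad\gamma=\tilde\rho^2 .$$
The lower bound already proved forces equality. It remains to show that such values of $\tilde\rho$ cover $(0,1)$.

*Case 1: $0<\tilde\rho\le r_0$.* Take $v=1$ and $\theta=0$. Then $\Lambda(0)=1$ and $\tilde\rho=m_1(y)$, which covers this range.

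*Case 2: $2/3\le\tilde\rho<1$.* Take $\theta=4$ and let $y\to\infty$. By (B.9), $\langle a,b\rangle\to1-v$ and $\|b\|^2\to1-v/2$. Hence $\|4b-a\|^2\to9$ and $\tilde\rho\to1-v/3$.

*Case 3: $r_0<\tilde\rho<2/3$.* Take $v=1$ and $0<\theta<4$. By (B.7), $F(\theta,\cdot)$ exceeds its limits at $0$ and $\infty$ somewhere, so it has a maximizer $y_\theta$.

The maximizer is unique. By (B.6) and Rolle's theorem, two maximizers would give three zeros of $J'$. But $J'(y)=0$ means
$$(1+y)^2\,\theta e^{-y}\,(2-\theta e^{-y})=\kappa>0 .$$
The left side is strictly log-concave on the interval where it is positive, so there are at most two solutions.

The maximizers stay in a compact subset of $(0,\infty)$ locally in $\theta$. Uniqueness therefore makes $y_\theta$ continuous, and with it
$$\tilde\rho(\theta)=\frac{m_1(y_\theta)+\theta m_2(y_\theta)}{\sqrt{\Lambda(\theta)}} .$$
As $\theta\to0$, its upper limit is at most $r_0$. As $\theta\to4$, (B.8) and $F(4,0+)=1$ force $y_\theta\to\infty$, so $\tilde\rho(\theta)\to2/3$. The intermediate value theorem covers the range.

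Cases 1 and 2 also give the two closed forms of $\Psi$. ∎

*Proof of Corollary 3.1.* Write $\ell(y)$ for the expression maximized in (3.2). We have $\ell(0+)=0$, $\ell(\infty)=1$ and $\ell(4)>1.1$, so the maximum exists.

In the limiting schedule with $v=1$, the largest value of $-\Gamma=\langle b,x\rangle\langle b-2a,x\rangle$ over unit vectors $x$ is
$$\tfrac12\big\{\langle b,b-2a\rangle+\|b\|\,\|b-2a\|\big\}=\ell(y).$$
It is attained in the span of $a$ and $b$, and hence by an admissible target. Thus $\min\Psi\le-\max\ell$.

Conversely, Cases 1 and 3 show that $\Psi\ge-\max\ell$ on $(0,4/9)$. On $[4/9,1]$, the closed form gives $\Psi\ge-8/9$. Therefore $\min\Psi=1-K_*$, and the minimum lies in the range reached by the RMST. This proves $\mathcal L_{\rm AJ}\le K_*\mathcal L_{\rm KM}$. The variance bound follows from (2.3), and its sharpness from Lemma A.1.

The last assertion follows from convexity, $\Psi(0)=0$, and the closed form on $[4/9,1]$. ∎

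### B.3 Markov standard errors

**Lemma B.2.** *With or without recovery, $\|4b-a\|\le3$.*

*Proof.* Let $D(s)=p-E(\iota B_s)$. Expanding $\operatorname{Var}(4B-\iota)$ shows that the claim is equivalent to $D(\tau)\le2V(\tau)$.

Under the true law, put
$$\alpha(s)=P(\iota=1,X_s=1)\le p_1(s),\qquad\beta(s)=P(\iota=0,X_s=0)\le p_0(s).$$
Split each flow as $n_{jl}=n_{jl}^0+n_{jl}^1$ according to the value of $\iota$. By (B.4),
$$D'=-\delta(n_{01}^1-n_{10}^1)-\alpha c_1'-(p_0-\beta)c_0'=\delta\Big(\frac{\alpha n_{01}}{p_1}+\frac{\beta n_{10}}{p_0}-n_{01}^1-n_{10}^0\Big).$$

Consider the absolutely continuous function
$$H=D+\delta(1-\delta)\min(\alpha,\beta)-2V,\qquad H(t)=0 .$$
We show that $H'\le0$ almost everywhere. The expressions for $D'$, $\delta'$ and $V'$ are symmetric in the two states, so it suffices to treat the set where $\alpha\le\beta$. Almost everywhere on that set, $\min(\alpha,\beta)'=\alpha'\le n_{01}^1-n_{10}^1$. Using (B.4) and (B.5),
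$$\frac{H'}{\delta}\le2\delta\Big(\frac\alpha{p_1}-1\Big)n_{01}-\delta n_{01}^1+\Big\{\frac\beta{p_0}-(1-2\delta)\frac\alpha{p_0}-2\delta\Big\}n_{10}-n_{10}^0-(1-\delta)n_{10}^1 .$$
The first two terms are nonpositive. Since $\beta\le p_0$ and $n_{10}^0+(1-\delta)n_{10}^1\ge(1-\delta)n_{10}$, the remaining terms sum to at most
$$\Big\{(1-2\delta)\Big(1-\frac\alpha{p_0}\Big)-(1-\delta)\Big\}n_{10}.$$
This is nonpositive because $0\le\alpha/p_0\le1$ and $\max(0,1-2\delta)\le1-\delta$. Hence $D(\tau)-2V(\tau)\le H(\tau)\le0$. ∎

*Proof of Theorem 3.2.* If $\mathcal L_{\rm KM}=0$, all three losses vanish. Otherwise Lemma B.2 and (B.3) give
$$1-\Gamma\le(1-\sqrt\gamma)(1+7\sqrt\gamma)\le4(1-\gamma),$$
which is the stated bound. Along the frontier, the ratio $(1-\Gamma)/(1-\gamma)$ equals $(1+7\sqrt\gamma)/(1+\sqrt\gamma)$ for $\gamma\ge4/9$. It tends to 4 as $\gamma\to1$.

For the RMST, use the schedule of (B.9) with monotone values: 3 for the early deaths, $\min(3,4B)$ for the batches, and $-1$ for the survivors. Let $N\to\infty$ and then $y\to\infty$. Then $p\to0$, $E\xi=O(p)$, and
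$$\frac{E\xi^2}p\to9-\frac{7v}2+9v\log\frac43,\qquad\frac{E(B\xi)}p\to3-\frac{9v}8,\qquad\frac{E(\iota\xi)}p\to3-4v .$$
By (B.1), in this limit,
$$\frac{L_{\rm M}}p=v\Big(\frac{13}4+9\log\frac43\Big)+O(v^2),\qquad\frac{L_{\rm AJ}-L_{\rm M}}p=\frac{69v}4+O(v^2).$$
As $v\to0$, the ratio $L_{\rm AJ}/L_{\rm M}$ tends to $1+69/\{13+36\log(4/3)\}>3.95$. Apply Lemma A.1. ∎

### B.4 Laws with given rates

*Proof of Proposition 3.1.* We now work without conditioning. Both $\xi$ and $Z_t$ have the same marginal law under $P$ and $\tilde P$. On $\{T>t\}$, we have $Z_t=u_0+(u_1-u_0)I(X_t=1)$. Hence
$$L_{\rm AJ}-L_{\rm M}=2(\tilde E-E)(\xi Z_t)=2(u_0-u_1)(E-\tilde E)\{\xi I(X_t=1)\},$$
which gives (3.3).

(a) A patient counted in $\pi(t,s)$ occupies state 1 throughout $[t,s]$, and a mass $\int_t^sn_{1\dagger}$ leaves that state in the meantime. Thus $\pi_-\le\pi\le\pi_+$.

Let $\nu_{\rm in}=n_{01}\,dt$. Let $\nu_{\rm out}$ be $n_{1\dagger}\,dt$ together with an atom of mass $p_1(\tau)$ beyond $\tau$. Their distribution functions differ by $p_1$ on $[0,\tau]$. Any coupling $(R,T)$ of these measures with $R<T$ defines a law with the given rates, once the patients who never recur are added back.

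The quantile coupling gives $\pi=\pi_-$. It has $R<T$ almost everywhere, because $R=T$ implies $p_1(T)=0$, and that set is $\nu_{\rm out}$-null.

For $\pi_+$ we use the directional coupling (Arnold, Molchanov and Ziegel, 2020; Nutz and Wang, 2022). If two distribution functions satisfy $F_1\ge F_2$, there is a coupling with $R\le T$ and
$$P(R\le t,T>s)=\inf_{[t,s]}(F_1-F_2)\qquad\text{for all }t<s.$$
Let $\omega=\min(n_{01},n_{1\dagger})\,dt$, and apply this result to $(1-\varepsilon)(\nu_{\rm in}-\omega)$ and $(1-\varepsilon)(\nu_{\rm out}-\omega)$. These measures have equal mass and are mutually singular, so $R<T$. The remaining measures have distribution functions that differ by $\varepsilon p_1$, and we couple them by quantiles as before. The resulting law has $\pi\ge(1-\varepsilon)\pi_+$. Let $\varepsilon\to0$.

(b) The rate $\lambda_{1\dagger}(s)$ averages the individual hazards over all occupants of state 1. The hazard of $s\mapsto\pi(t,s)$ averages them over the occupants who recurred by time $t$. If the individual hazard is nonincreasing in the recurrence time, the second average is at least the first, so $\pi\le\tilde\pi$. Now use (3.3) and $L_{\rm M}\le L_{\rm KM}$. In the other case the comparison of averages is reversed. ∎

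## C Proofs for several disease stages

*Proof of Theorem 4.1(a), upper bound.* Fix $t$ and condition on $T>t$. Put $q=\tilde E(\xi-Z_t)^2$. Let $d(z)$ be the distance from $z$ to the set $\{u_0(t),\dots,u_{k-1}(t)\}$, and let $\Phi$ be an antiderivative of $d$.

The function $d$ is nonnegative and has at most $2k$ linear pieces, each of slope $\pm1$. Its integral over a subinterval of one piece is at least half the squared length. By Cauchy–Schwarz,
$$|\Phi(z)-\Phi(z')|\ge\frac{(z-z')^2}{4k}.$$
Since $Z_\tau=\xi$, we get $E(\xi-Z_t)^2\le4k\mathcal V$, where $\mathcal V$ is the expected total variation of $\Phi(Z_s)$ on $[t,\tau]$:
$$\mathcal V=\int_t^\tau\Big\{\sum_jp_j\,d(u_j)\,|u_j'|+\sum_{j\ne l}n_{jl}\,|\Phi(u_l)-\Phi(u_j)|\Big\}ds .$$

This expression depends only on quantities shared by the two laws, so we may bound it under the twin. By (2.1), $p_j|u_j'|\le\sum_ln_{jl}|u_l-u_j|$. Because $d$ is 1-Lipschitz, it follows that
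$$\mathcal V\le\tilde E\sum_{t<s\le\tau}\Big\{2d(Z_{s-})|\Delta Z_s|+\tfrac12(\Delta Z_s)^2\Big\}.$$

Under $\tilde P$, the process $Z$ is a bounded martingale of finite variation with at most $k$ jumps, and $\tilde E\sum(\Delta Z_s)^2=q$. Also $d(Z_{s-})\le\sup_r|Z_r-Z_t|$. Cauchy–Schwarz and Doob's inequality give
$$\mathcal V\le2\cdot2\sqrt q\cdot\sqrt{kq}+\tfrac12q .$$
Thus $L_{\rm AJ}\le(16k^{3/2}+2k)L_{\rm M}$, and (2.3) completes the proof. ∎

*Proof of Theorem 4.1(a), lower bound.* For $k<4$ the bound is below 1, so any Markov law suffices. Otherwise let $m=\lfloor k/2\rfloor\ge\max(2,2k/5)$. Label the last $2m$ states of the chain, in order,
$$R_m,\dots,R_1,\ H_1,\dots,H_m .$$
Each *reservoir* $R_r$ starts with mass $m$. Each *holding state* $H_i$ starts with mass 1 of residents, who never move and survive.

There are $m^2$ rounds, numbered from 0. In round $s$, a mass 1 leaves $R_{\lfloor s/m\rfloor+1}$, passes through the empty reservoirs and all the holding states one step at a time, and dies. Assign the value $\lfloor s/m\rfloor$ to death in round $s$, and the value $m$ to survival. These values are monotone.

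Under the twin, an occupant of a holding state leaves with probability $1/2$ in each round, including the round of arrival. The total delay $W$ is a sum of $m$ independent geometric variables on $\{0,1,\dots\}$, with $EW=m$ and $\operatorname{Var}W=2m$.

A twin patient starting in $R_r$ is released in round $(r-1)m+S$, where $S$ is uniform on $\{0,\dots,m-1\}$ and independent of $W$. Hence
$$|\xi-r|\le\big|\lfloor(S+W-m)/m\rfloor\big| .$$
Given $W$, the integer part takes at most two adjacent values and has mean $\zeta=(W-m)/m$. Its conditional variance is therefore at most $|\zeta|$, and
$$\tilde E\{(\xi-r)^2\mid R_r\}\le E\zeta^2+E|\zeta|\le2/m+\sqrt{2/m}.$$

For a twin patient starting in a holding state, $\xi$ is stochastically at most $W/m$. Its mean is at most 1 and its second moment is at most 2. Conditional means minimize squared error, so
$$(m^2+m)L_{\rm M}\le m^2\big(2/m+\sqrt{2/m}\big)+2m\le5m^{3/2}.$$

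In truth each resident has $\xi=m$, against a prediction of at most 1. Thus
$$(m^2+m)L_{\rm AJ}\ge m(m-1)^2\ge m^3/4 .$$
The ratio is at least $m^{3/2}/20\ge k^{3/2}/80$. Apply Lemma A.1. ∎

*Proof of Theorem 4.1(b).* Condition on $T>t$. Under the twin, $Z_t$ is a conditional mean of $\xi$, so it has the same mean and no larger variance. Both marginal laws are unchanged under $P$. Minkowski's inequality gives $L_{\rm AJ}\le4L_{\rm KM}$.

For the lower bound, use the preceding schedule with one reservoir of mass $m=k-1$, with $m$ holding states, and with $m$ rounds. Let $\xi$ be the survival indicator, so that $L_{\rm KM}=1/4$. A twin patient from the reservoir dies with probability
$$\eta=P(S+W<m)=\frac{E(m-W)_+}{m}\le(2m)^{-1/2}.$$
Total mortality is the same under both laws, so the average predicted survival of the residents is also $\eta$. In truth all reservoir patients die and all residents survive. Jensen's inequality gives $L_{\rm AJ}\ge(1-\eta)^2$, and Lemma A.1 completes the proof. ∎
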